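# Polynomial-Time Annealing by a Memoryless Gradient Diffusion on a Torus of Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Langevin diffusion needs a time exponential in the inverse temperature to leave a local minimum. We show that on a torus of dimension $d\ge2$ this cost can be removed by changing the drift alone. The new drift is affine in the gradient of the energy, with coefficients that depend on the position but not on the energy. The process is time-homogeneous, has no auxiliary variables, and never evaluates the energy itself. Let $K\ge4$ bound both $d$ and the $C^2$ size of the energy multiplied by the inverse temperature. From any starting point, the Euler scheme comes within $2/K$ of the Gibbs measure in total variation after $K^{O(d)}$ gradient evaluations. This gives annealing with a polynomial cooling schedule for every energy with a known $C^2$ bound. The $d$ in the exponent can be replaced by the block size whenever a given block Gibbs sampler, which updates the first two coordinates jointly, mixes within $K$ updates.**

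***Index Terms*—Gibbs measures, global optimization, Langevin dynamics, nonreversible diffusions, simulated annealing.**

## I. Introduction

Simulated annealing looks for the global minima of an energy $H$ by following the Gibbs measures

$$d\mu(x)\propto e^{-V(x)}dx,\qquad V=\beta H, \tag{1}$$

as the inverse temperature $\beta$ grows. In a continuous space this is usually done with the Langevin diffusion

$$dX=-\tfrac12\nabla V(X)\,dt+dW. \tag{2}$$

This process evaluates nothing but the gradient and remembers nothing but its position. However, it needs a time exponential in $\beta$ to leave a well. As a result, $\beta$ may in general grow only logarithmically in time [2]–[4], and the general bounds for the discretized process are exponential in $\beta$ [5].

Poliannikov, Zhizhina, and Krim [1] tried to accelerate (2) by adapting its coefficients to the derivative of $H$ while keeping (1) invariant. Working in one dimension, they concluded that this can improve a constant but not the order of convergence. They left open the best choice of coefficients and the theory in higher dimensions.

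We show that for $d\ge2$ the order can be improved from exponential to polynomial, provided that a small total variation error in (1) is tolerated. The dynamics has the form

$$dX=\Big[u(X)-\tfrac12A(X)\nabla V(X)\Big]dt+dW. \tag{3}$$

One vector field $u$ and one matrix field $A$ serve for all energies that obey a given $C^2$ bound. Outside a set of small volume, (3) coincides with (2).

Earlier accelerations are of two kinds. The first kind preserves (1) exactly. A nonreversible drift comparable in size to the gradient improves the prefactor of the transition time, but not its exponent [6]. A diffusion coefficient proportional to $e^V$ removes the barriers, but has an exponentially large range [7]. The closest work is that of Christie, Feng, Iyer, and Novikov [8]. They obtain fast mixing on the torus by adding a strong stirring drift, and they leave open how its size must grow as the temperature falls. Proposition 1 below shows that polynomial size is impossible under exact invariance. Theorem 1 attains it under approximate invariance.

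The second kind uses more information. Algebraic rates are known when the noise depends on the value of $H$ relative to a suitable reference level [9], [10]. Restarts that retain the best value found are also much faster than annealing [11]. Indeed, with values and memory a grid search is polynomial in fixed dimension, and we do not improve on its cost. Our result is that a diffusion needs no values, stored record, or extra variable to run in polynomial time. We know of no earlier diffusion with this property.

The construction uses the distance from the particle to a densely wound hypersurface to keep track of energy differences. Encoding a computation in the fine position of a particle is an old idea [12]. It is also known from homogenization that thin structures can make a diffusion imitate a jump process [13]. Here the imitated process is the Gibbs sampler [14], and the structure does not depend on $H$.

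Section II states the results, and Section III constructs the drift. Section IV gives the cooling schedule and two examples. Section V discusses limitations. The main proof is in the Appendix.

## II. Theoretical Results

Let $\mathsf X=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $\mathcal V_K$ be the set of $V\in C^2(\mathsf X)$ such that

$$\max V-\min V\le K,\qquad |\nabla V|\le K,\qquad \|\nabla^2V\|_{\rm op}\le K.$$

We write $P_t$ for the transition kernel and $\|m\|=\sup_E|m(E)|$ for the total variation norm. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We begin with the obstruction. It is a form of the standard bottleneck argument.

*Proposition 1:* Let $V=\beta\sin^2(2\pi x_1)$. Consider a diffusion, possibly time-dependent, whose drift and diffusion matrix are bounded by $B$. Suppose that it preserves a probability measure $\gamma$ with $\|\gamma-\mu\|\le\eta\le1/8$, and that $\|P_1(x,\cdot)-\mu\|\le1/4$ for all $x$. Then
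$$B\ge \frac{c}{\eta+e^{-\beta/4}}.$$

*Proof:* Take a smooth function $f(x_1)\in[0,1]$ that equals $1$ on $E=\{|x_1|\le1/8\}$ and vanishes for $|x_1|\ge1/4$. Its derivatives are supported in $S=\{\sin^2 2\pi x_1\ge1/2\}$. We have $\mu(S)\le Ce^{-\beta/4}$, $\mu(E)\ge1/4$, and $\int f\,d\mu\le1/2$.

Start the process from $\gamma(\cdot\,|E)$. Its law is at most $8\gamma$ at all times, so Itô's formula gives $1/4\le1-\mathbb Ef(X(1))\le CB\gamma(S)$. ∎

Since a change of time scale trades $B$ for running time, exact invariance forces an exponential cost. A polynomially small error does not.

*Theorem 1:* Let $K\ge\max(d,4)$. There are Lipschitz fields $u$ and $A$, depending only on $d$ and $K$, with the following properties.

1. Their supremum norms and Lipschitz constants are at most $K^{Cd}$.
2. Outside a set of volume at most $1/K$, we have $u=0$ and $A=I$.
3. For every $V\in\mathcal V_K$, the process (3) satisfies
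$$\|P_t(x,\cdot)-\mu\|\le 1/K\qquad\text{for all }x\in\mathsf X,\ t\ge1. \tag{4}$$

It follows that the invariant measure $\gamma$ is within $1/K$ of $\mu$, and that $\|P_t(x,\cdot)-\gamma\|\le(2/K)^{\lfloor t\rfloor}$.

For structured energies, the dimension can be removed from the exponent. A *scan* is a finite sequence of nonempty blocks of coordinates, each of which contains both or neither of the indices $1,2$. Running the scan means resampling each block in turn from its conditional law under $\mu$. The scan *mixes* $V$ if, from every starting point, the law of the result is within $1/4$ of $\mu$.

*Theorem 2:* Let $K\ge\max(d,4)$. Fix a scan of at most $K$ blocks, each of size at most $q$, where $2\le q\le d$. There are fields $u$ and $A$, depending only on $d$, $K$, and the scan, such that property 1 holds with the bound $K^{Cq}$, property 2 holds, and (4) holds for every $V\in\mathcal V_K$ that the scan mixes.

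*Proof of Theorems 1 and 2:* Theorem 2 is proved in the Appendix. The single block $\{1,\dots,d\}$ mixes every $V$, which gives Theorem 1. ∎

We will often use the following consequence of Girsanov's theorem and Pinsker's inequality. Suppose that two Itô equations have the same starting point and the same noise $\sigma\,dW$, and that their drifts differ by $e(s)$. Then their path laws on $[0,t]$ differ in total variation by at most

$$\frac1{2\sigma}\Big(\mathbb E\int_0^t|e(s)|^2ds\Big)^{1/2}. \tag{5}$$

A large drift requires a small time step, so the proper measure of cost is the number of iterations. Consider the chain

$$X_{n+1}=X_n+a\Big[u(X_n)-\tfrac12A(X_n)G_n\Big]+\sqrt a\,W_n, \tag{6}$$

where the $W_n$ are independent standard Gaussian vectors. Here $G_n$ is either $\nabla V(X_n)$ or an unbiased estimate of it. An estimate is drawn afresh from a law that depends only on $X_n$, and it satisfies $|G_n|\le K$.

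*Theorem 3:* There is an absolute integer $C_1$ with the following property. Let $u$, $A$, and $V$ be as in Theorem 2, or as in Theorem 1 with $q=d$. If $a\le K^{-C_1q}$, then for every $X_0$ and every $n\ge1/a$ the law of $X_n$ is within $2/K$ of $\mu$. The same is true of the invariant measure of (6).

*Proof:* Let $B=K^{Cq}$ bound the drift of (3), its Lipschitz constant, and the centered error $\Delta=\frac12A(X_n)(G_n-\nabla V(X_n))$.

With exact gradients, the usual interpolation of (6) has a drift error of mean square at most $B^2(B^2a^2+da)$. By (5), after $\lceil1/a\rceil$ steps its law is within $1/(2K)$ of that of the diffusion.

Estimating the gradient replaces a Gaussian transition by a mixture of Gaussians. The $\chi^2$ divergence of the mixture from the Gaussian is $\mathbb Ee^{a\Delta\cdot\Delta'}-1\le a^2B^4$, where $\Delta'$ is an independent copy of $\Delta$. Over $\lceil1/a\rceil$ steps the relative entropy is therefore at most $2aB^4$, which costs at most another $1/(2K)$.

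Now apply (4). The bound is uniform in $X_0$, so it extends to later times and to the invariant measure. ∎

In Theorem 1, an exponent that grows linearly with $d$ is necessary. This follows by the usual device of hiding a well.

*Proposition 2:* Let $d\ge3$, and let $K$ be large in terms of $d$. If Lipschitz fields $u,A$ satisfy (4) for all $V\in\mathcal V_K$, then $\sup|u|\ge c_d(K/\ln K)^{(d-1)/2}$.

*Proof:* Let $\rho^2=C_d\ln K/K$, and choose $c_d\rho^{-d}$ balls of radius $\rho$ at mutual distances at least $\rho$. Each ball supports a well $V\in\mathcal V_K$ of depth $cK\rho^2$ whose Gibbs measure gives that ball mass at least $3/4$. Until the ball is reached, the process agrees with the one for $V=0$. By (4), the latter must therefore visit each ball by time $1$ with probability at least $1/2$.

On the other hand, with probability at least $1/2$, a displacement of size $\rho$ takes time at least $c_d\min(\rho^2,\rho/\sup|u|)$. Hence the mean number of balls visited is at most $C_d(\rho^{-2}+\sup|u|/\rho)$. Comparing the two estimates gives the claim. ∎

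## III. Speed of Convergence and the Modified Drift

We now define the fields of Theorem 2. Put $k=\lceil C_0K^2\rceil$, where $C_0$ is a large absolute constant. Repeat the scan $\lceil2\log_2k\rceil$ times to obtain blocks $B_1,\dots,B_J$. Then $J\le k$ and $d\le\sqrt k$. If the original scan mixes $V$, the repeated scan ends within $k^{-2}$ of $\mu$ from every starting point. Set

$$\begin{gathered}M=k^7,\quad N=k^{16},\quad Q=N^{q+1},\quad \epsilon=N^{-q-2},\quad \kappa=k^{-10},\quad\sigma=k^{-11},\\ \ell=(1+M^2)^{-1/2},\qquad \Lambda=10k(J+1),\qquad w=\tfrac12\ln(k^6\ell/\epsilon).\end{gathered} \tag{7}$$

Note that $\ln Q\le k$ and $2\le w\le k$.

The subtorus $\mathsf Z=\{x: x_2=Mx_1 \bmod 1\}$ has unit normal $\nu=\ell(-M,1,0,\dots,0)$, and its successive windings are a distance $\ell$ apart. Every point has a unique representation $x=z+y\nu$ with $z\in\mathsf Z$ and $0\le y<\ell$. We write $z=\Pi x$. We let $r=r(x)$ be the signed distance from $\mathsf Z$ in the direction $\nu$, divided by $\epsilon$.

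For each block $B_j$, list its coordinate vectors. If $e_1$ and $e_2$ occur, replace them by the single vector $e_1+Me_2$, placed first. Call the resulting list $e'_1,\dots,e'_p$, and put

$$v_j=e'_1+Ne'_2+\dots+N^{p-1}e'_p. \tag{8}$$

This is an integer vector tangent to $\mathsf Z$, of the type used in Korobov's lattice rules, and $|v_j|\le N^q$.

Let $r_j=10kj$ and $v_0=v_{J+1}=0$. We define three functions of $r$.

- The velocity $v(r)$ equals $v_j$ when $|r-r_j|\le4k$, for $0\le j\le J+1$. It is linear between these intervals and vanishes outside $[0,\Lambda]$.
- The push is $g(r)=\min\big\{Q,\ \exp\big(\min_{1\le j\le J}|r-r_j|-2k\big)\big\}$.
- The normal drift $h(r)$ equals $(\kappa+g(r))/\sigma^2$ on $[1,\Lambda]$, equals $-1$ on $[1-w,0]$, and vanishes outside $(-w,\Lambda+1)$. It is linear on the three remaining unit intervals.

The fields are

$$u=\frac{v(r)}{\epsilon^2\sigma^2}+\frac{h(r)}{\epsilon}\,\nu,\qquad A=I+\frac{2}{\epsilon\sigma^2}\,\nu\,v(r)^{\mathsf T}. \tag{9}$$

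Their norms and Lipschitz constants are at most $K^{Cq}$. They differ from $0$ and $I$ only in a belt of volume $\epsilon(\Lambda+1+w)/\ell\le k^{-50}$. This proves properties 1 and 2.

To see the mechanism, measure time by $s=t/(\epsilon\sigma)^2$. For $1\le r\le\Lambda$, the process is close to the *reduced system* on $\mathsf Z\times\mathbb R$,

$$d\bar z=v(r)\,ds,\qquad dr=\big[\kappa+g(r)-v(r)\cdot\nabla V(\bar z)\big]ds+\sigma\,dB, \tag{10}$$

where $B$ is now a scalar Brownian motion. The gradient term is chosen so that

$$d\big(r+V(\bar z)\big)=(\kappa+g(r))\,ds+\sigma\,dB. \tag{11}$$

While $r$ is near $r_j$, the particle runs around a closed line with direction $v_j$. Once $r$ has passed $r_j$, the quantity $e^{-r-V}$ behaves as a stock that is consumed at a rate proportional to $e^{-V}$. When the stock runs out, the particle is thrown into the next layer. The place where this happens is a sample from $e^{-V}$ on the line, obtained by inverting the distribution function.

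The normalizing constant is unknown and may be exponentially small. The term $\kappa$ deals with this: it makes the stock decay exponentially until it reaches the right scale, which takes only polynomial time. Finally, the wall $-w\le r\le0$ makes entries into the belt rare, so that between passages the particle spreads evenly across the gap between windings.

## IV. Cooling Schedule and Examples

Let $H\in\mathcal V_L$, where $L\ge\max(d,4)$ is an integer. We run (6) with exact gradients in stages $j=1,2,\dots$. Stage $j$ uses the fields of Theorem 1 with

$$K_j=Lj,\qquad V=\sqrt j\,H,\qquad a_j=K_j^{-C_1d}, \tag{12}$$

and it lasts $1/a_j$ steps. Let $\beta_n$ be the inverse temperature at step $n$, and let $\mu_n$ be the corresponding Gibbs measure.

*Corollary 1:* For every $H\in\mathcal V_L$, every starting point, and every $n\ge1$, we have $\beta_n\ge L^{-1/2}n^{c/d}$ and

$$\|\mathrm{law}(X_n)-\mu_n\|\le\frac{2L}{\beta_n},\qquad \mathbb EH(X_n)-\min H\le\frac{2L^2+\frac d2\ln(2L\beta_n)}{\beta_n}.$$

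*Proof:* The first $j$ stages take at most $(Lj)^{2C_1d}$ steps, which gives the bound on $\beta_n$.

The total variation bound is trivial in stage 1. For $j\ge2$, Theorem 3 shows that stage $j$ begins within $1/(j-1)$ of the previous Gibbs measure. That measure is within $L/\sqrt j$ of the current one, which in turn is within $1/j$ of the invariant measure of the stage. The distance to an invariant measure cannot increase. Throughout the stage the error is thus at most $1/(j-1)+L/\sqrt j+2/j\le2L/\sqrt j$.

Finally, the relative entropy of $\mu$ with respect to Lebesgue measure is nonnegative. Together with the Hessian bound, this gives
$$\beta\int(H-\min H)\,d\mu\le-\ln\int e^{-\beta(H-\min H)}dx\le\tfrac d2\ln(2L\beta).$$
The last claim follows. ∎

### A. Example 1: A Narrow Global Minimum

A periodic version of the first example in [1] is
$$H(x)=H_0(x)-\Big(1+\rho^{-2}\sum_i\sin^2\pi(x_i-x_i^*)\Big)^{-1},$$
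where $H_0$ is a fixed smooth function and $x^*$ is unknown. For fixed $d\ge2$ we may take $L=O(\rho^{-2})$. By Corollary 1, the expected excess energy falls below $\varepsilon$, and stays there, after a number of steps polynomial in $1/\rho$ and $1/\varepsilon$. The degree of the polynomial does not depend on the barriers of $H_0$.

### B. Example 2: A Gibbs Field

Suppose that $V\in\mathcal V_K$ with $K\ge d\lceil\log_24d\rceil$, and that
$$\sum_{j\ne i}\sup|\partial_i\partial_jV|\le1\qquad\text{for every }i.$$
The single-site potentials may have many deep and narrow wells.

Use the blocks $\{1,2\},\{3\},\dots,\{d\}$. Changing a block $B'$ changes the conditional law of another block $B$ by at most $\frac14\sum_{i\in B,\,j\in B'}\sup|\partial_i\partial_jV|$ in total variation. The sum of these bounds over $B'$ is at most $1/2$. By Dobrushin's coupling [15], each sweep halves the largest probability of disagreement, so $\lceil\log_24d\rceil$ sweeps mix $V$.

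Theorem 3 with $q=2$ now gives accuracy $2/K$ in $K^C$ steps, with $C$ independent of $d$. This class contains the double well of Proposition 1.

## V. Conclusion

On a torus of fixed dimension $d\ge2$, logarithmic cooling is not the price of using a memoryless diffusion that sees only gradients. A drift that is affine in the gradient and of polynomial size brings the process close to the Gibbs measure of any $C^2$ energy with a known bound. When a suitable block Gibbs sampler with bounded blocks mixes rapidly, the cost is polynomial in the dimension as well. Propositions 1 and 2 show that, for general energies, a power of the inverse error and an exponent linear in $d$ cannot be avoided.

The exponents in (7) are large, and we do not propose (9) as a practical algorithm. We have not determined the best exponent. The construction also does not cover $d=1$, the setting of the theorem in [1], because it needs a direction transverse to the motion.

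## Appendix: Proof of Theorem 2

It remains to prove (4). Let $V\in\mathcal V_K\subset\mathcal V_k$ be mixed by the scan, and put
$$t_1=k^4\ell^2,\qquad T=k^7\ell^2\le k^{-7}.$$
By the Markov property, it suffices to show that

$$\sup_x\|P_T(x,\cdot)-\mu\|\le C/k. \tag{13}$$

By (5), replacing $A$ by $A-I$ changes the law on $[0,T]$ by at most $k\sqrt T\le k^{-2}$. We make this replacement, so that the drift vanishes outside the belt.

We write $\operatorname{dist}$ for the intrinsic distance on $\mathsf Z$. We will use the fact that two probability measures are within $o$ of each other if the logarithm of their density ratio has oscillation at most $o$.

### A. The Reduced System

Let $s_*=k^{13}$. Call a Brownian path *quiet* if $\sigma|B(s)|\le k^{-3}$ for all $s\le s_*$. This fails with probability at most $2e^{-k^3/2}$. Below we discard the events on which $B$, or its restart at one of the stopping times used, is not quiet. Their probabilities are absorbed in the error terms.

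Since $|v\cdot\nabla V|\le kN^q=k^{-15}Q$, the drift of $r$ in (10) is at least $Q/4$ wherever $g\ge Q/3$. For a quiet path, the following therefore hold up to time $s_*$.

(a) The coordinate $r$ never crosses from right to left a unit interval on which $g\ge Q/3$.

(b) If $g\ge Q/3$ on $[r'-1,r'']$ and $0\le r''-r'\le5k$, then the passage from $r'$ to $r''$ takes time at most $21k/Q$. During it, $\bar z$ moves by at most $21k^{-15}$.

(c) Started in $[2,\Lambda]$, the coordinate $r$ stays above $1$ and reaches $\Lambda$ before time $s_*$.

The first part of (c) follows from (a). For the second, (11) gives $r(s_*)\ge r(0)+k^3-1-k>\Lambda$.

### B. One Layer

*Lemma 1:* Let $1\le j\le J$. Start (10) at $(z,r_j-\frac72k)$ and stop it when $r=r_{j+1}-\frac72k$. Let $\theta\in[0,1)$ have density proportional to $e^{-V(z+\theta v_j)}$. The final value of $\bar z$ can be coupled with $\theta$ so that
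$$\operatorname{dist}(\bar z,z+\theta v_j)\le Ck^{-15}$$
with probability at least $1-Ck^{-3}$.

*Proof:* Put $f(s)=V(z+sv_j)-\min V$. This function has period $1$ and satisfies $0\le f\le k$ and $|f'|\le k^{-15}Q$. Put
$$\varrho=r-r_j-2k,\qquad \xi=\varrho+f(s),$$
and let $\tau'$ be the first time at which $\varrho=\ln Q$. By (a), we have $v(r)=v_j$ until $\tau'$. Hence $d\xi=(\kappa+g)\,ds+\sigma\,dB$ until that time.

Let $s_0$ be the first time at which $\xi=1-k$. Since $\varrho\le\xi$, we have $s_0<\tau'$, and also $s_0\le6k/\kappa$. After $s_0$ we have $\xi\ge-k$, so $r\ge r_j$ and $g=e^{\varrho}$ until $\tau'$. On $[s_0,\tau']$, therefore,

$$d\xi=\big(\kappa+e^{\xi-f(s)}\big)ds+\sigma\,dB. \tag{14}$$

Continue the solution of (14) up to its explosion time $\tau$. We first find the law of $\tau$ modulo $1$.

Let $s_1=s_0+1/\kappa$. On $[s_0,s_1]$ a quiet solution stays below $4-k$, because $e^{4-k}/\kappa\le1$. We may thus cap the exponential term at $e^{4-k}$ and then remove it by (5). It follows that, given the past at $s_0$, the law of $-\xi(s_1)$ is within $k^{-3}$ of the normal law with mean $k-2$ and variance $\sigma^2/\kappa=k^{-12}$. We replace it by this normal law, whose density we call $\varphi$.

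Move the origin of time to $s_1$, shifting $f$ and restarting $B$. Define
$$S(s)=\kappa s+\sigma B(s),\qquad \Phi(s)=\int_0^se^{S-f}.$$
The solution of (14) is

$$e^{-\xi(s)}=e^{-S(s)}\big[e^{-\xi(0)}-\Phi(s)\big]. \tag{15}$$

Thus $\ln\Phi(\tau)=-\xi(0)$. Given $B$, the time $\tau$ has density $e^{-f(s)}\psi(s)$, where
$$\psi=\varphi(\ln\Phi)\,e^{S}/\Phi.$$

Consider the laps $[i,i+1]$, with $i$ an integer, that contain a point where $|\ln\Phi-(k-2)|\le k^{-5}$. The other laps have total probability at most $2e^{-k^2/2}$. For quiet $B$ we have $\Phi(s)\le e^{\kappa s+1}/\kappa$ for $s\le s_*$, and $\Phi(3k/\kappa)\ge e^{2k-2}$. The laps under consideration therefore satisfy $1/\kappa\le i\le3k/\kappa$.

Let $m=\int_0^1e^{-f}$. By periodicity,
$$\Phi(i+1)-\Phi(i)\le m\,e^{\kappa i+1},\qquad \Phi(i)\ge\kappa^{-1}m\,e^{\kappa i-2},$$
where the second bound uses the preceding $1/\kappa$ laps. Hence $\ln\Phi$ varies by at most $e^3\kappa$ over the lap. In this range $|(\ln\varphi)'|\le2k^7$. Also, $S$ varies by at most $3k^{-3}$ over the lap.

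It follows that $\ln\psi$ has oscillation at most $Ck^{-3}$ on each of these laps. Conditioning on the lap shows that the law of $\tau\bmod1$ is within $Ck^{-3}$ of the law with density $e^{-f}/m$. Undoing the shift gives the same statement for the original $\tau$ and $f$.

It remains to compare $\tau$ with $\tau'$. At time $\tau'$ we have $\xi=\ln Q+f$, so (15) gives
$$\int_{\tau'}^{\tau}e^{S(s)-S(\tau')-f(s)+f(\tau')}ds=1/Q.$$
The integrand is at least $1/2$ when $s-\tau'\le2/Q$. Hence $\tau-\tau'\le2/Q$, and $\bar z(\tau')$ is within $2/N$ of $z+\tau v_j$. By (b), the rest of the passage moves $\bar z$ by at most $21k^{-15}$. ∎

### C. A Passage Through the Belt

*Lemma 2:* The diffusion has the following properties.

1. Start it at a point with $2\le r\le\Lambda$. With probability at least $1-Ck^{-2}$, it reaches $r=\Lambda$ within time $\epsilon^2$ and before $r=1$.
2. Start it on $\mathsf Z$, and let $D$ be the exit time of $r$ from $(-1,\Lambda)$. There is a coupling with a point $Y$ of law $\mu$ such that, with probability at least $1-Ck^{-2}$,
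$$D\le\ell^2,\qquad r(D)=\Lambda,\qquad \operatorname{dist}(\Pi X(D),\Pi Y)\le2\ell.$$

*Proof:* First consider the reduced system started at $r=2$. For $0\le j\le J$, let $z_j$ be the value of $\bar z$ when $r$ first reaches $r_{j+1}-\frac72k$. By (a), $\bar z$ stays at $z_J$ from then until $r=\Lambda$. Let $Y_j$ be the Gibbs sampler with blocks $B_j$, started at $Y_0=z_0$. We construct a coupling for which

$$\operatorname{dist}(z_j,\Pi Y_j)\le3jk^{-9}, \tag{16}$$

with a failure probability of at most $Ck^{-3}$ at each step.

Assume (16) for $j-1$. Let $Y'$ be obtained from $Y_{j-1}$ by resampling the block $B_j$ uniformly. In the notation of (8),
$$\Pi Y'=\Pi Y_{j-1}+\sum_{i=1}^p\theta_ie'_i,$$
where the $\theta_i$ are independent and uniform on $[0,1)$. The number
$$\theta=\sum_{i<p}\lfloor N\theta_i\rfloor N^{-i}+\theta_pN^{1-p}$$
is uniform on $[0,1)$, and $N^{i-1}\theta$ is within $1/N$ of $\theta_i$ modulo $1$. Therefore
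$$\operatorname{dist}(\Pi Y_{j-1}+\theta v_j,\Pi Y')\le\sqrt{M^2+d}\,/N\le2k^{-9}.$$

Since $\Pi$ moves points by at most $\ell$, the values $V(z_{j-1}+\theta v_j)$ and $V(Y')$ differ by at most $2k^{-6}$. Reweight the joint law of $(\theta,Y')$ once by $e^{-V(z_{j-1}+\theta v_j)}$ and once by $e^{-V(Y')}$. The two resulting laws are within $4k^{-6}$ of each other. Under the first, $\theta$ has the law in Lemma 1. Under the second, $Y'$ has the conditional law of $Y_j$. Lemma 1 now gives (16).

We have $J\le k$, and the law of $Y_J$ is within $k^{-2}$ of $\mu$. Hence $z_J$ can be coupled with $Y\sim\mu$ so that $\operatorname{dist}(z_J,\Pi Y)\le\ell$ with probability at least $1-Ck^{-2}$.

Next we compare the diffusion with (10). While $1\le r\le\Lambda$, it satisfies in the time $s$
$$dz=v\,ds+\epsilon\sigma\,dB',\qquad dr=\big[\kappa+g-v\cdot\nabla V(z+\epsilon r\nu)\big]ds+\sigma\,dB,$$
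where $B'$ is an independent Brownian motion tangent to $\mathsf Z$. Put $\bar z=z-\epsilon\sigma B'$, which is a function of the path of $r$. The pair $(\bar z,r)$ solves (10) with an additional drift in $r$ of size at most $kN^q\epsilon(\Lambda+\sigma|B'|)$.

Stop both systems at time $s_*$ or when $r$ leaves $(1,\Lambda)$. By (5), their laws differ by at most $Ck^3N^{-2}\sqrt{s_*}/\sigma\le Ck^{-11}$. By Doob's inequality, $\operatorname{dist}(z,\bar z)\le\epsilon$ throughout, except with probability $C\sigma^2ds_*\le Ck^{-8}$. Together with (c) and the bound $(\epsilon\sigma)^2s_*\le\epsilon^2$, this proves part 1. It also gives the required coupling from any starting point with $r=2$.

Finally, start at $r=0$. On $[-1,2]$ we have $v=0$, and in the time $t/\epsilon^2$ the coordinate $r$ has unit noise and drift $h$. This drift is nondecreasing there and vanishes at some $r^\circ\in(0,1)$. Itô's formula for $(r-r^\circ)^2$ shows that the mean exit time from $(-1,2)$, in the original time, is at most $4\epsilon^2$.

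The scale density $\exp(-2\int_0^rh)$ equals $e^{2r}$ on $[-1,0]$ and is at most $\exp(2-\sigma^{-2}\min(r,1)^2)$ on $[0,2]$. The probability of exit at $-1$ is therefore at most $C\sigma$. Part 2 follows from the strong Markov property. ∎

### D. Motion Between Passages

Put $y_0=\epsilon(\Lambda-1)$ and $y_*=\epsilon\Lambda$. For $y\in[y_0,\ell]$ we have $v=0$. There $z$ is a Brownian motion on $\mathsf Z$, and $y$ is an independent one-dimensional diffusion with a nonincreasing drift. Write this drift as $-U'/2$, where $U=0$ outside the belt. The wall is the interval $[\ell-\epsilon w,\ell]$.

We have $U\le U(y_*)$ on $[y_*,\ell]$, and $U\ge U(y_*)+Q$ on the left half of $[y_0,y_*]$. By the scale function formula, from any point of $[y_*,\ell]$,

$$\mathbb P(y\text{ reaches }y_0\text{ before }\ell)\le2\ell e^{-Q}/\epsilon\le k^{-2}. \tag{17}$$

Let $\hat y$ be the same diffusion reflected at $y_0$ and $\ell$, and let $\zeta$ be its hitting time of $\ell$. By (17), we may replace $y$ by $\hat y$ up to time $\zeta$ at a cost of $k^{-2}$. Let $\lambda$ be the uniform law on $[0,\ell]$.

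*Lemma 3:* From every starting point, $\mathbb E\zeta\le Ck^6\ell^2$. From $y_*$, we have $\mathbb P(\zeta\ge ck^6\ell^2)\ge3/4$ and

$$\mathbb P(t\le\zeta\le t+3t_1)\le Ck^{-2}\qquad(t\ge0), \tag{18}$$

$$\big\|\mathbb P(\hat y(t)\in\cdot\,,\ \zeta>t)-\mathbb P(\zeta>t)\lambda\big\|\le Ck^{-2}\qquad(t\ge t_1). \tag{19}$$

*Proof:* Define
$$F(y)=2\int_{y_0}^y\int_{y_0}^{y'}e^{U(y')-U(y'')}dy''dy'.$$
Then $F(\hat y(t))-t$ is a martingale up to time $\zeta$. To the left of the wall $U$ is nonincreasing, so $F\le\ell^2$ there. The value $F(\ell)$ lies between two constant multiples of $\ell\epsilon e^{2w}=k^6\ell^2$. Optional stopping gives the bound on $\mathbb E\zeta$. For a starting point to the left of the wall, it also gives

$$\mathbb P(\zeta\le t)\le\frac{C(\ell^2+t)}{k^6\ell^2}. \tag{20}$$

This proves the second assertion, and also (18) for $t\le t_1$.

Because the drift is nonincreasing, two copies of $\hat y$ driven by opposite noises meet by time $t$ except with probability at most $\ell/\sqrt t$. The invariant density is proportional to $e^{-U}$, so the invariant law is within $k^{-2}$ of $\lambda$. Hence, from every starting point,

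$$\|\mathrm{law}(\hat y(t))-\lambda\|\le2k^{-2}\qquad(t\ge t_1). \tag{21}$$

For $t\ge t_1$, the point $\hat y(t)$ thus lies to the left of the wall except with probability $3k^{-2}$. Applying (20) from time $t$ proves (18).

For (19), apply (21) from time $t-t_1$ on the event $\{\zeta>t-t_1\}$. By (18), this event differs from $\{\zeta>t\}$ by a probability of at most $Ck^{-2}$. ∎

### E. Completion of the Proof

Start the diffusion at $x\in\mathsf Z$. Let $R_1$ be its first return to $\mathsf Z$ after $D$. Iterating this definition gives times $0=R_0<R_1<R_2<\cdots$. By Lemma 2 and (17), except with probability $Ck^{-2}$ we have $R_1=D+\zeta$, where $D\le\ell^2$ and $\hat y$ starts at $y_*$. Lemma 3 then gives, uniformly in $x\in\mathsf Z$ and $t$,

$$\mathbb P(t\le R_1\le t+2t_1)\le Ck^{-2},\qquad \sum_{i\ge0}\mathbb P(R_i\le T)\le Ck. \tag{22}$$

The second bound holds because each cycle lasts at least $ck^6\ell^2=cT/k$ with conditional probability at least $1/2$.

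Let $\Gamma_t(x,\cdot)=\mathbb P_x(X(t)\in\cdot\,,\ R_1>t)$. We claim that

$$\|\Gamma_t(x,\cdot)-\Gamma_t(x,\mathsf X)\mu\|\le Ck^{-2}\qquad(2t_1\le t\le T). \tag{23}$$

Condition on a successful passage in Lemma 2. Let $W'$ be a Brownian motion tangent to $\mathsf Z$, and let $\chi$ have law $\lambda$, both independent of everything else. By (17) and (19), the conditional contribution to $\Gamma_t$ is within $Ck^{-2}$ of
$$\mathbb P(\zeta>t-D)\cdot\mathrm{law}\big(\Pi X(D)+W'(t-D)+\chi\nu\big).$$
We make three replacements in this expression.

- Replacing $t-D$ by $t$ in the first factor costs $Ck^{-2}$, by (18).
- Replacing $W'(t-D)$ by $W'(t)$ costs at most $C\sqrt d\,\ell^2/t_1\le Ck^{-2}$.
- Replacing $\Pi X(D)$ by $\Pi Y$ shifts a Gaussian, and costs at most $2\ell/\sqrt t\le2k^{-2}$.

Now average over $Y\sim\mu$. The law of $\Pi Y+\chi\nu$ is within $Ck\ell$ of $\mu$, because $V$ varies by at most $k\ell$ along each normal segment. Adding $W'(t)$ changes $\mu$ by at most $2k\sqrt{dT}\le Ck^{-2}$. Thus $\Gamma_t(x,\cdot)$ is within $Ck^{-2}$ of $\mathbb P(\zeta>t)\mu$, and (23) follows.

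For $x\in\mathsf Z$ and $T/2\le t\le T$, decompose according to the last return:
$$P_t(x,\cdot)=\sum_{i\ge0}\mathbb E\big[\mathbf 1_{\{R_i\le t\}}\,\Gamma_{t-R_i}(X(R_i),\cdot)\big].$$
By (22) and the strong Markov property at $R_{i-1}$, the terms with $t-R_i<2t_1$ have total mass at most $Ck\cdot k^{-2}$. Applying (23) to the other terms also costs at most $Ck\cdot k^{-2}$. Hence $\|P_t(x,\cdot)-\mu\|\le C/k$.

It remains to check that, from an arbitrary point, the diffusion reaches $\mathsf Z$ by time $T/2$ except with probability $C/k$. From $0<r<2$, it reaches $\mathsf Z$ or $r=2$ in mean time at most $4\epsilon^2$. From $2\le r\le\Lambda$, it reaches $y_*$ within time $\epsilon^2$ except with probability $Ck^{-2}$, by Lemma 2. From $[y_*,\ell]$, it reaches $\mathsf Z$ within time $T/4$ except with probability $C/k$, by (17), Lemma 3, and Markov's inequality.

The strong Markov property now gives (13). For large $C_0$ we have $C/k\le1/K$, which proves (4). ∎
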